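# Global stability and uniqueness for the perimeter penalization of the Dirichlet inverse obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least-squares formulation of the Dirichlet inverse obstacle problem, penalized by $\eta$ times the perimeter. Caubet, Dambrine and Dardé proved that a smooth, critical and strictly stable shape, if there is one, satisfies a local $H^1$-stability inequality. We remove these hypotheses when $\eta$ and the noise are small and the exact obstacle is smooth with nonvanishing flux. The functional then has exactly one minimizer among the obstacles with a uniform cone property. This minimizer is smooth, critical and strictly stable, and depends on the data in a Lipschitz way. The stability inequality holds against every admissible obstacle, with asymptotically exact constants. No source condition is assumed.

## 1. Introduction

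This work concerns what is gained by adding a perimeter term to the least-squares formulation of an inverse obstacle problem. For a linear inverse problem, quadratic Tikhonov regularisation gives a strongly convex functional, which has a single critical point and grows quadratically away from it. We ask how much of this survives when the unknown is a shape. Is the minimizer unique? Is it stable, with which constant, and against which competitors? Are there other critical shapes?

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be smooth, bounded, open and connected. Let $K\subset\Omega$ be compact and let $g_{\rm N}\in H^{-1/2}(\partial\Omega)$. Given a Lipschitz open set $\omega\Subset\Omega$, called an obstacle, we write $A=\Omega\setminus\overline\omega$ and denote by $u_\omega\in H^1(A)$ the solution of
$$
-\Delta u+u=0\ \text{ in }A,\qquad \partial_\nu u=g_{\rm N}\ \text{ on }\partial\Omega,\qquad u=0\ \text{ on }\partial\omega .
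$$
We set $F(\omega)=u_\omega|_{\partial\Omega}$ and write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\partial\Omega)$. The inverse problem is to recover $\omega_0$ from an approximation $g_{\rm D}$ of $g_0=F(\omega_0)$. The noise level is $\delta=\|g_{\rm D}-g_0\|$.

Problems of this type are only logarithmically stable [3], and the shape Hessian of the misfit at the solution is compact [2]. One therefore minimizes
$$
\mathcal L_\eta(\omega)=\tfrac12\|F(\omega)-g_{\rm D}\|^2+\eta\,|\partial\omega|
$$
over the class $\mathcal A_\varepsilon$ of obstacles $\omega\subset K$ whose exterior has the $\varepsilon$-cone property.

Up to the constant $\eta|\partial\Omega|$, this is the functional of Caubet, Dambrine and Dardé [7]. They show that minimizers exist, and note that they cannot guarantee uniqueness. Their main theorem is conditional: if a shape is of class $C^{2,\alpha}$, is critical, and has a positive Hessian, then a $C^{2,\alpha}$-small normal perturbation $\varphi$ raises $\mathcal L_\eta$ by at least $c\|\varphi\|_{H^1}^2$. They do not show that such a shape exists. A minimizer in $\mathcal A_\varepsilon$ is a priori only Lipschitz, and it may saturate the constraint. Neither $c$ nor the size of the neighborhood is controlled in terms of $\eta$.

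That theorem follows the method of Dambrine and Lamboley [10]. For other functionals, larger neighborhoods were reached by Acerbi, Fusco and Morini [1] and by Prunier [20], starting from a shape assumed or known to be stable. In regularisation theory, the classical convergence rates rest on a source condition [12], and uniqueness has been obtained under curvature conditions on the forward map [8]. For linear measurements in the plane, De Castro, Duval and Petit [11] show that total variation reconstructions are smooth deformations of the exact shapes, under a non-degenerate source condition. In our setting, a source condition would ask that an ill-posed Cauchy problem, with data on $\partial\omega_0$, be solvable in all of $\Omega\setminus\overline{\omega_0}$.

We assume only that $\omega_0$ is smooth, with connected exterior, and that its state has nonvanishing flux on $\partial\omega_0$. The last condition holds whenever the applied flux $g_{\rm N}$ is nonnegative and nonzero. Our main result, Theorem 3.3, applies when $\eta$ is small and $\delta\le\sqrt\eta\,|\log\eta|^{-m}$, with $m=m(d)$. Up to the logarithm, this is the usual condition $\delta^2/\eta\to0$. We prove that the minimizer $\omega^*$ is unique, smooth and critical, and that
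$$
\mathcal L_\eta(\omega)-\mathcal L_\eta(\omega^*)=\Big(1+O\big(|\log\eta|^{-1}\big)\Big)\Big(\tfrac12\|F(\omega)-F(\omega^*)\|^2+\eta\,E(\omega|\omega^*)\Big)
$$
uniformly over **all** $\omega\in\mathcal A_\varepsilon$. Here $E$ extends $\frac12\|\varphi\|_{H^1}^2$ to obstacles that are not graphs.

Thus the three hypotheses of [7] become conclusions, the inequality becomes global and two-sided, and its best constant is asymptotically $\eta/2$. We also exclude other critical shapes of bounded geometry. We make no claim for large $\eta$ or for data far from compatible, where the conditional theorem of [7] still applies.

The main difficulty is that the adjoint state, divided by $\eta$, has no uniform bound without a source condition. We control it only in a thin layer around the obstacle, which suffices for competitors very close to $\omega^*$. All other competitors are compared with $\omega_0$, using a formal solution of the Cauchy problem mentioned above.

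**Outline of the article.** Section 2 fixes the setting, proves the unique continuation estimates we need, and expands $\mathcal L_\eta$ around $\omega_0$. Section 3 studies critical shapes and proves the main theorem.

## 2. Admissible obstacles and comparison with the exact one

### 2.1. The minimization problem

We set $L=1-\Delta$, $N=|\log\eta|$ and $J=\mathcal L_\eta/\eta$. The unit normal pointing out of an obstacle is $n$, and $H$ is the sum of the principal curvatures, positive for a ball. For a smooth obstacle $\sigma$, we let $s_\sigma$ be the signed distance to $\partial\sigma$, positive outside, and $\pi_\sigma$ the projection on $\partial\sigma$.

We write $\Gamma=\partial\omega_0$, $s=s_{\omega_0}$, $u_0=u_{\omega_0}$, $\Omega_t=\Omega\cap\{s>t\}$, and $H_0$ for the curvature of $\Gamma$. For a small function $h$ on $\Gamma$, the obstacle bounded by $\{y+h(y)n(y):y\in\Gamma\}$ is denoted by $\omega_h$.

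**Assumption 2.1.** *The obstacle $\omega_0$ is nonempty and $C^\infty$, its closure lies in the interior of $K$, and $\Omega\setminus\overline{\omega_0}$ is connected. The flux $\partial_nu_0$ does not vanish on $\Gamma$. There is $\gamma>0$ such that $\omega_h\in\mathcal A_\varepsilon$ whenever $\|h\|_{W^{1,\infty}}\le\gamma$.*

The last condition holds for every small $\varepsilon$. If $g_{\rm N}\ge0$ and $g_{\rm N}\neq0$, the flux condition follows from the maximum principle and Hopf's lemma.

Assumption 2.1 is in force throughout. Constants $c,C>0$ depend on $\Omega,K,\varepsilon,\omega_0,g_{\rm N}$ and on the constants in the hypotheses of each statement. They never depend on $\eta$, on $g_{\rm D}$ or on the competitor. All statements are for $\eta$ below a threshold with the same dependence.

The cone property is a uniform Lipschitz condition [18, Section 2.4]: in a cylinder of fixed size centered at any boundary point, $\omega$ is the subgraph of a function with fixed Lipschitz constant. Let $\mathcal O\supset\mathcal A_\varepsilon$ be the class of obstacles that satisfy this condition and lie at distance at least $\operatorname{dist}(K,\partial\Omega)$ from $\partial\Omega$. We fix a small $r>0$ such that these cylinders contain the concentric balls of radius $4r$, and such that $\{|s|\le4r\}$ is a tubular neighborhood of $\Gamma$ in $\Omega$.

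A *cavity* of $\omega$ is a component of $A$ whose closure misses $\partial\Omega$. Filling the cavities of $\omega\in\mathcal O$ gives $\widehat\omega\in\mathcal O$, with $F(\widehat\omega)=F(\omega)$. The set $\partial\omega\setminus\partial\widehat\omega$ lies at distance at least $4r$ from $\partial\widehat\omega$.

We use the following standard facts, with constants uniform in $\omega\in\mathcal O$.

* **(O1)** Every sequence in $\mathcal O$ has a subsequence converging to a Lipschitz obstacle, in measure and in the Hausdorff sense for the boundaries [18, Theorem 2.4.10]. The map $F$ is continuous along it [7].
* **(O2)** We have $|\partial\omega|\le C$, and $|\partial\omega\cap B(x,t)|\ge ct^{d-1}$ for $x\in\partial\omega$ and $t\le r$.
* **(O3)** For $V\in H^1(A)$ and $t>0$,
$$\|V\|_{L^2(\partial\omega)}^2+t^{-1}\|V\|^2_{L^2(A\cap\{\operatorname{dist}(\cdot,\partial\omega)\le t\})}\le C\|V\|_{L^2(A)}\|V\|_{H^1(A)} .$$
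* **(O4)** Every $\phi\in H^1(\partial\omega)$ is the trace of some $\widetilde\phi\in H^1(A)$ with $\|\widetilde\phi\|_{H^1(A)}^2\le C\|\phi\|_{L^2(\partial\omega)}\|\phi\|_{H^1(\partial\omega)}$.

The last three reduce to the half-space by flattening the Lipschitz charts.

**Definition 2.2.** A *reference shape* is an obstacle $\sigma=\omega_h$ with $h\in C^\infty(\Gamma)$ and $\|h\|_{C^4}\le1/N$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, nonincreasing on $\mathbb R_+$, with $\chi(t)=1-t^2/2$ for $|t|\le r$ and $\chi(t)=0$ for $|t|\ge2r$. For $\omega\in\mathcal O$ we set
$$
X_\sigma=\chi(s_\sigma)\nabla s_\sigma,\qquad E(\omega|\sigma)=\int_{\partial\omega}(1-X_\sigma\cdot n),\qquad Q(\omega|\sigma)=\frac{\|F(\omega)-F(\sigma)\|^2}{2\eta}+E(\omega|\sigma).
$$

The quantity $E\geq0$ is a Bregman distance for the perimeter [6]. It is the interface relative entropy of Fischer and Hensel [13], and is close to the oscillation index of Fusco and Julin [14]. It satisfies
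$$
|\partial\omega|-|\partial\sigma|=E(\omega|\sigma)+\int(\mathbf 1_\omega-\mathbf 1_\sigma)\operatorname{div}X_\sigma, \tag{2.1}
$$
$$
1-X_\sigma\cdot n=\tfrac12s_\sigma^2+\tfrac12\chi(s_\sigma)\,|n-\nabla s_\sigma|^2\quad\text{where }|s_\sigma|\le r. \tag{2.2}
$$
If $\partial\omega$ is the normal graph of a small function $\varphi$ over $\partial\sigma$, and $B$ is the shape operator of $\partial\sigma$, then
$$
\begin{aligned}
E(\omega|\sigma)&=\int_{\partial\sigma}\det(I+\varphi B)\Big(\sqrt{1+|(I+\varphi B)^{-1}\nabla\varphi|^2}-1+\frac{\varphi^2}2\Big)\\
&=\tfrac12\big(1+O(\|\varphi\|_{W^{1,\infty}})\big)\|\varphi\|_{H^1(\partial\sigma)}^2 .
\end{aligned}\tag{2.3}
$$
We decrease $\gamma$ so that $E(\omega_h|\omega_0)$ is comparable to $\|h\|_{H^1}^2$ when $\|h\|_{W^{1,\infty}}\le\gamma$.

By Schauder estimates and compactness,
$$
|\partial_nu_{\omega_h}|\ge c\quad\text{if $h$ is bounded in $C^{1,1/2}$ and small in $C^1$.} \tag{2.4}
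$$

We shall extend solutions across the boundary of a reference shape $\sigma$. Suppose that $Ly=0$ outside $\sigma$ and $y=0$ on $\partial\sigma$. Then $\partial_n^2y=-H\partial_ny$ on $\partial\sigma$, so the formula
$$
y=(\partial_ny)\circ\pi_\sigma\ \big(s_\sigma-\tfrac12(H\circ\pi_\sigma)\,s_\sigma^2\big)\qquad\text{in }\{-r<s_\sigma\le0\} \tag{2.5}
$$
defines a $C^2$ extension. If $\|\partial_ny\|_{C^2(\partial\sigma)}\le C$, then in this inner layer the extension is bounded in $C^2$ and $|Ly|\le C|s_\sigma|$.

By Schauder estimates this applies to $u_\sigma$, whose extension we denote by $U$. It is bounded in $C^2(\{|s_\sigma|<r\})$. By (2.4), $|U|\ge c|s_\sigma|$ in a fixed neighborhood of $\partial\sigma$.

### 2.2. Propagation of smallness

We recall the interior stability of the Cauchy problem [4, Theorem 1.7], combined with interior regularity. Let $O$ be a bounded connected Lipschitz open set, $\Sigma$ a component of $\partial O$, and $O'\Subset O$. There are $C$ and $\theta\in(0,1)$ such that $Ly=0$ in $O$ implies
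$$
\|y\|_{C^1(O')}\le C\big(\|y\|_{H^{1/2}(\Sigma)}+\|\partial_\nu y\|_{H^{-1/2}(\Sigma)}\big)^\theta\|y\|_{H^1(O)}^{1-\theta}. \tag{2.6}
$$
The constants are uniform under $C^1$-small deformations of $O$.

Suppose that $LV=0$ in $\Omega_{r/4}$ and $\partial_\nu V=0$ on $\partial\Omega$. Boundary regularity gives $\|V\|_{H^1(\partial\Omega)}\le C\|V\|_{H^1(\Omega_{r/4})}$. Interpolating on $\partial\Omega$ and decreasing $\theta$, we obtain
$$
\|V\|_{L^\infty(\{r/2\le s\le2r\})}\le C\|V\|^\theta\,\|V\|_{H^1(\Omega_{r/4})}^{1-\theta}. \tag{2.7}
$$

The next lemma applies the classical frequency function method (see [15]) to the surfaces parallel to $\Gamma$.

**Lemma 2.3.**

*(a) Let $0<t_0<t\le r/4$, and let $V\in H^1(\Omega_{t_0})$ satisfy $LV=0$, with $\partial_\nu V=0$ on $\partial\Omega$. Then*
$$
\|V\|_{H^1(\Omega_t)}^2+N\int_{\{s=t\}}V^2\le Ce^{-cN(t-t_0)}\|V\|^2_{H^1(\Omega_{t_0})}+C\eta^{-1/2}\|V\|^2 .
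$$

*(b) Let $h\in C^{1,1/2}(\Gamma)$, $\|h\|_\infty<t\le r/2$ and $A=\Omega\setminus\overline{\omega_h}$. If $z\in H^1(A)$ satisfies $Lz=0$, with $z=0$ on $\partial\omega_h$, then*
$$
\|z\|^2_{H^1(A\cap\{s<t\})}\le\|\partial_nz\|_{L^2(\partial\omega_h)}^2+e^{-c/t}\|z\|_{H^1(A)}^2 .
$$

*Proof.* Let $Y\in C_c^\infty(\Omega;\mathbb R^d)$ equal $\nabla s$ on $\{|s|\le r\}$. Every solution of $Ly=0$ satisfies the Rellich identity
$$
\operatorname{div}\big((|\nabla y|^2+y^2)Y-2(Y\cdot\nabla y)\nabla y\big)=(|\nabla y|^2+y^2)\operatorname{div}Y-2\,DY\nabla y\cdot\nabla y. \tag{2.8}
$$

(a) We may assume $V\not\equiv0$. For $t_0<t\le r$, set
$$
\mathcal E(t)=\|V\|^2_{H^1(\Omega_t)},\qquad I(t)=\int_{\{s=t\}}V^2,\qquad M(t)=\int_{\{s=t\}}(\partial_sV)^2 .
$$
Green's formula gives $\mathcal E=-\int_{\{s=t\}}V\partial_sV$. Together with analyticity and (2.8), this yields
$$
0<\mathcal E^2\le IM,\qquad -I'=2\mathcal E+O(I),\qquad M\le-\mathcal E'=2M+O(\mathcal E).
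$$
Hence $(\log(\mathcal E/I))'\le C$.

Let $\tau\ge1$ and $t\le r/4$, and suppose that $\mathcal E(t)\le\tau I(t)$. Then $-I'/I\le C\tau$ on $[t,r]$, and (2.7) gives
$$
I(t)\le e^{C\tau}I(r)\le Ce^{C\tau}\|V\|^{2\theta}(\tau I(t))^{1-\theta}.
$$
Thus $\tau I(t)\le e^{C_0\tau}\|V\|^2$ for some constant $C_0$.

Take $\tau=N/(2C_0)$ and $R=\eta^{-1/2}\|V\|^2$. Whether or not $\mathcal E(t)\le\tau I(t)$, we have $\tau I\le\mathcal E+R$ on $(t_0,r/4]$. Therefore
$$
2\mathcal E\le\tau I+M/\tau\le\mathcal E+R-\mathcal E'/\tau .
$$
Integration gives $\mathcal E(t)\le e^{-\tau(t-t_0)}\mathcal E(t_0)+R$, and the bound on $I$ follows.

(b) Now let $\mathcal E(t)=\|z\|^2_{H^1(A\cap\{s<t\})}=\int_{\{s=t\}}z\,\partial_sz$, and define $I$ and $M$ with $z$. Since $z$ is $C^1$ up to $\partial\omega_h$, identity (2.8) gives
$$
\mathcal E'=2M+O\big(\mathcal E+\|\partial_nz\|^2_{L^2(\partial\omega_h)}\big).
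$$
We may assume $\mathcal E(t)>\|\partial_nz\|_{L^2(\partial\omega_h)}^2$. As $\mathcal E$ increases, we then have $\mathcal E'=2M+O(\mathcal E)$ and $I'=2\mathcal E+O(I)$ on $[t,r]$. Hence $(\log(\mathcal E/I))'\ge-C$ there.

Integration along the normals from $\partial\omega_h$ gives $I(t)\le Ct\,\mathcal E(t)$. Consequently $\mathcal E'/\mathcal E\ge M/\mathcal E\ge\mathcal E/I\ge c/t$ on $[t,r]$, and we integrate once more. ∎

### 2.3. Convergence estimates

We first locate the obstacles that fit the exact data well. This is a logarithmic stability estimate of the kind proved in [3]. We need the exponent $1$, with only one of the two obstacles smooth.

**Proposition 2.4.** *If $\omega\in\mathcal O$ has no cavity and $\|F(\omega)-g_0\|\le\eta^{1/4}$, then $\omega\triangle\omega_0\subset\{|s|\le C/N\}$.*

*Proof.* Otherwise there is a sequence of pairs $(\eta,\omega)$, with $\eta\to0$, along which $\rho=\sup_{\omega\triangle\omega_0}|s|$ satisfies $N\rho\to\infty$. We omit the index and pass freely to subsequences.

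*Step 1: $\rho$ tends to zero.* We recall Schiffer's identifiability argument. Let $\omega'$ be an obstacle without cavity such that $F(\omega')=g_0$, and extend the states continuously by zero. Let $O$ be the union of the components of $\Omega\setminus(\overline{\omega'}\cup\overline{\omega_0})$ that reach $\partial\Omega$. The two states agree in $O$ by unique continuation. They therefore vanish on $\partial O\cap\Omega$, and then in $\Omega\setminus O$ by the maximum principle. So they agree in $\Omega$.

Since $u_0$ is analytic and nontrivial in the connected set $\Omega\setminus\overline{\omega_0}$, we get $\omega'\subset\omega_0$. Then $\Omega\setminus\overline{\omega'}$ is connected, and the same reason gives $\omega'=\omega_0$.

By (O1), our sequence converges to an obstacle whose filling is $\omega_0$. For each small $t>0$, we thus eventually have $\{s=-t\}\subset\omega\subset\{s<t\}$. Since $\omega$ has no cavity, it contains $\{s\le-t\}$. Hence $\rho\to0$. Following the normals, we see that $\rho=|s(x_*)|$ for some $x_*\in\partial\omega$.

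*Step 2: a pointwise estimate.* Let $U$ be the extension of $u_0$, and $V=u_\omega-U$. We have $|LV|\le C\rho$ in $A$, $|V|\le C\rho$ on $\partial\omega$, and $\partial_\nu V=0$ on $\partial\Omega$. Comparison with constants gives $|V|\le C_1\rho$.

For $y\in\Gamma$, the function
$$
f(x,x_{d+1})=(C_1\rho)^{-1}\,V\big(y+(\rho+r)n(y)+rx\big)\cos(rx_{d+1})
$$
is harmonic in the unit ball of $\mathbb R^{d+1}$, and $|f|\le1$. By (2.7) and $\rho\ge1/N$, we have $|f|\le e^{-cN}$ in the ball of radius $1/2$. For $\zeta\in\mathbb S^d$, the expansion in spherical harmonics therefore reads $f(t\zeta)=\sum_ia_it^i$, with $|a_i|\le C4^ie^{-cN}$.

Kogbetliantz's theorem states that the Cesàro means of order $d$ of spherical harmonic expansions on $\mathbb S^d$ are positive operators [9, Section 2.4]. So the Cesàro means $b_i$ of order $d$ of $\sum a_i$ satisfy $|b_i|\le\min(1,C4^ie^{-cN})$. By their definition,
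$$
f(t\zeta)=\sum_{i\ge0}(1-t)^{d+1}\binom{i+d}{i}t^i\,b_i .
$$
The weights form a probability distribution of mean $(d+1)t/(1-t)$. Splitting the sum at $i=cN/4$ and using Markov's inequality, we get $|f(t\zeta)|\le C/(N(1-t))$. With $\zeta=(-n(y),0)$, this gives
$$
|V(x)|\le\frac{C\rho}{N\,(s(x)-\rho)}\qquad\text{if }\rho<s(x)<r. \tag{2.9}
$$

*Step 3: blow-up.* Let $y_*$ be the projection of $x_*$ on $\Gamma$. We may assume that $n(y_*)\to\mathbf e$ and $\partial_nu_0(y_*)\to q\ne0$. The sets $(A-y_*)/\rho$ converge locally to the epigraph $\mathcal D$ of an entire Lipschitz function, and $\partial\mathcal D$ contains $\mathbf e$ or $-\mathbf e$.

The functions $u_\omega(y_*+\rho x)/\rho$, extended by zero, are locally bounded. By Caccioppoli's inequality they are bounded in $H^1_{\rm loc}$. Their weak limit is harmonic in $\mathcal D$ and vanishes outside, so it has zero trace on $\partial\mathcal D$.

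By (2.9) and $N\rho\to\infty$, the limit equals $q\,x\cdot\mathbf e$ on $\{x\cdot\mathbf e>1\}$. By analyticity this holds in all of $\mathcal D$. The trace is then nonzero near $\pm\mathbf e$, a contradiction. ∎

The next proposition takes the place of the second order shape calculus.

**Proposition 2.5.** *Let $\sigma$ be a reference shape, and let $\omega\in\mathcal O$ satisfy $\omega\triangle\sigma\subset S=\{|s_\sigma|\le\rho\}$, with $0<\rho\le C_1/N$. Set $V=u_\omega-U$, $v=F(\omega)-F(\sigma)$, $E=E(\omega|\sigma)$ and $Q=Q(\omega|\sigma)$.*

*(a) For every integer $j\ge0$,*
$$
\int_{\omega\triangle\sigma}|s_\sigma|\le\int_{\partial\omega}s_\sigma^2\le\frac{C}{N^2}\,Q,\qquad \|s^jV\|_{L^2(A)}\le\frac{C_j}{N^{j+1}}\sqrt Q .
$$

*(b) Let $Z\in C^2(\Omega\cap\{s_\sigma>-r\})\cap H^1(A)$, with $LZ\in L^2(A)$, $\partial_\nu Z\in L^2(\partial\Omega)$ and $\|Z\|_{C^2(S)}\le C_1$. Assume that $Z=0$ and $\partial_nU\,\partial_nZ=H$ on $\partial\sigma$. Then*
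$$
\Big|\,|\partial\omega|-|\partial\sigma|+\langle\partial_\nu Z,v\rangle+\int_AV\,LZ-E\,\Big|\le\frac CN\,Q .
$$

*Proof.* Set $D=\int_{\partial\omega}s_\sigma^2$, so that $D\le2E$ by (2.2). Let $(\cdot,\cdot)_1$ be the scalar product of $H^1(A)$.

*Step 1: energy estimate.* The divergence theorem for the field $s_\sigma^2\nabla s_\sigma$ gives
$$
\int_{\omega\triangle\sigma}|s_\sigma|\,(2+s_\sigma\Delta s_\sigma)\le D.
$$
This proves the first inequality in (a). In $A$, the function $LU$ vanishes outside $\sigma$ and is $O(|s_\sigma|)$. Hence $\|LU\|_{L^2(A)}^2\le CD$.

In $S$ we have $U=O(|s_\sigma|)$ and $\nabla U=(\partial_nU\circ\pi_\sigma)\nabla s_\sigma+O(|s_\sigma|)$. The tangential gradient of $U$ on $\partial\omega$ is thus $O(|n-\nabla s_\sigma|+|s_\sigma|)$. The same holds for $Z$. By (2.2) and (O4), there are $\widetilde U,\widetilde Z\in H^1(A)$, with the same traces on $\partial\omega$ as $U$ and $Z$, such that
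$$
\|\widetilde U\|_{H^1(A)}^2\le C\sqrt{DE},\qquad\|\widetilde Z\|_{H^1(A)}^2\le C\sqrt{DE}. \tag{2.10}
$$
The function $V$ equals $-U$ on $\partial\omega$ and satisfies
$$
(V,\phi)_1=-\int_A\phi\,LU\qquad\text{for all }\phi\in H^1(A)\text{ vanishing on }\partial\omega. \tag{2.11}
$$
Taking $\phi=V+\widetilde U$, we obtain
$$
\|V\|^2_{H^1(A)}\le C\sqrt{DE}. \tag{2.12}
$$

*Step 2: proof of (a).* Set $W=\|V\|_{H^1(A)}^2+Q/N$. Choose $t_0=C/N$ such that $S\subset\{|s|<t_0\}$. Lemma 2.3(a) applies to $V$, and $\eta^{-1/2}\|v\|^2\le2\sqrt\eta\,Q$. We integrate its surface bound over $t_0<t<r/4$ and use its volume bound at $t=r/4$. Since $\sqrt\eta$ is smaller than any power of $1/N$, this gives
$$
\int_{\Omega_{t_0}}(Ns)^{2j}V^2\le C_jN^{-2}W .
$$
On $A\setminus\Omega_{t_0}$ we have $|s|\le t_0$, and every point is within $2t_0$ of $\partial\omega$. By (O3), the integral of $V^2$ over this set is at most $CN^{-1}\|V\|_{L^2(A)}\sqrt W$. Adding the two bounds, first for $j=0$ and then for general $j$, we find
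$$
\|s^jV\|_{L^2(A)}\le C_jN^{-j-1}\sqrt W .
$$
Since $|V|=|U|\ge c|s_\sigma|$ on $\partial\omega$, (O3) now gives $D\le CW/N$. By (2.12),
$$
W\le C\sqrt{WQ/N}+Q/N.
$$
Hence $W\le CQ/N$, and (a) follows.

*Step 3: proof of (b).* Green's formula reads
$$
(Z,V)_1=\int_AV\,LZ+\langle\partial_\nu Z,v\rangle+\int_{\partial\omega}U\,\partial_nZ .
$$
As $U=0$ on $\partial\sigma$, the last term equals $\int(\mathbf 1_\omega-\mathbf 1_\sigma)\operatorname{div}(U\nabla Z)$. In $S$, both $\operatorname{div}(U\nabla Z)$ and $\operatorname{div}X_\sigma$ equal $H\circ\pi_\sigma+O(|s_\sigma|)$. By (2.1),
$$
\int_{\partial\omega}U\,\partial_nZ=|\partial\omega|-|\partial\sigma|-E+O(D).
$$
On the other hand, (2.11) with $\phi=Z-\widetilde Z$, together with (2.10) and (2.12), gives
$$
(Z,V)_1=(\widetilde Z,V)_1-\int_AZ\,LU+\int_A\widetilde Z\,LU=O(\sqrt{DE}).
$$
Here we used that $Z\,LU=O(s_\sigma^2)$ on $A\cap\sigma$. By (a), both $D$ and $\sqrt{DE}$ are at most $CQ/N$. ∎

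We now expand the functional around $\omega_0$. The lower bound below plays the role of a variational source condition [19], but here it is proved rather than assumed.

**Proposition 2.6.** *For every $\omega\in\mathcal O$ and every $j\ge0$, with $Q_0=Q(\omega|\omega_0)$,*
$$
|J(\omega)-J(\omega_0)-Q_0|\le\frac CN\,Q_0+\Big(\frac{2\delta}{\sqrt\eta}+\frac{C_j}{N^j}\Big)\sqrt{Q_0}. \tag{2.13}
$$
*Moreover, $Q_0\ge c$ if $\omega$ has a cavity.*

*Proof.* With $v=F(\omega)-g_0$,
$$
J(\omega)-J(\omega_0)-Q_0=\eta^{-1}\langle v,g_0-g_{\rm D}\rangle+\big(|\partial\omega|-|\Gamma|-E(\omega|\omega_0)\big).
$$
The first term is bounded by $2\delta\sqrt{Q_0/\eta}$. The second is bounded by a constant, by (O2). This suffices if $\|v\|>\eta^{1/4}$, since then $Q_0\ge\eta^{-1/2}/2$. So assume $\|v\|\le\eta^{1/4}$.

Suppose first that $\omega$ has no cavity. In normal coordinates, $\Delta=\partial_s^2+(\Delta s)\partial_s+\Delta_{\{s=\rm const\}}$. The equation $LZ=0$ therefore determines recursively a formal series $\sum_{i\ge1}a_i(y)s^i$ with smooth coefficients, starting from $a_1=H_0/\partial_nu_0$. By Borel's lemma there is $Z\in C_c^\infty(\Omega)$, independent of $\eta$, with this Taylor series along $\Gamma$.

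This function satisfies $\partial_\nu Z=0$ and $|LZ|\le C_j|s|^j$ for all $j$. By Proposition 2.4, we may apply Proposition 2.5 with $\sigma=\omega_0$. Part (a) bounds $\int_AV\,LZ$ by $C_jN^{-j}\sqrt{Q_0}$, and part (b) then gives (2.13).

If $\omega$ has cavities, we apply the above to $\widehat\omega$. Every point of $\Gamma$ is within $C/N$ of $\partial\widehat\omega$. So on $\Sigma=\partial\omega\setminus\partial\widehat\omega$ we have $|s|\ge2r$, and $X_{\omega_0}=0$. Passing from $\widehat\omega$ to $\omega$ thus adds $|\Sigma|$ to both $J$ and $Q_0$, which preserves (2.13). Finally, $|\Sigma|\ge c$ by (O2). ∎

## 3. A global stability result for the penalized problem

Estimate (2.13) describes $J$ accurately except very near $\omega_0$, where the term in $\sqrt{Q_0}$ dominates. The minimizers lie in that region, and we study it through the optimality condition.

### 3.1. Preliminaries on critical shapes

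From now on $\delta\le1$. Set $p=2d$, so that $W^{2,p}(\Gamma)\subset C^{1,1/2}(\Gamma)$. Let $h\in W^{2,p}(\Gamma)$ satisfy $\|h\|_{W^{1,\infty}}\le\gamma$, and write $u=u_{\omega_h}$ and $A=\Omega\setminus\overline{\omega_h}$. The rescaled adjoint state $z$ solves
$$
Lz=0\ \text{ in }A,\qquad\partial_\nu z=\eta^{-1}(F(\omega_h)-g_{\rm D})\ \text{ on }\partial\Omega,\qquad z=0\ \text{ on }\partial\omega_h .
$$
In particular, $\|z\|_{H^1(A)}\le C/\eta$.

The derivative of the misfit part of $J$ along a field $Y\in C_c^\infty(\Omega;\mathbb R^d)$ is $\int_AT:DY$, where
$$
T=\nabla u\otimes\nabla z+\nabla z\otimes\nabla u-(\nabla u\cdot\nabla z+uz)I
$$
(see [18, Chapter 5]). The tensor $T$ is divergence free and continuous up to $\partial\omega_h$. So the derivative equals $-\int_{\partial\omega_h}\partial_nu\,\partial_nz\;Y\cdot n$, as in [7].

The perimeter is $\int_\Gamma\Psi(y,h,\nabla h)$, where $\Psi(y,t,q)=\det(I+tB)\sqrt{1+|(I+tB)^{-1}q|^2}$. Hence, for smooth $\phi$,
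$$
\frac{d}{dt}J(\omega_{h+t\phi})\Big|_{t=0}=\int_\Gamma G(h)\,\phi,\qquad G(h)=\mathcal H(h)-\Theta,
$$
with
$$
\mathcal H(h)=-\operatorname{div}\Psi_q+\Psi_t,\qquad\Theta(y)=\det(I+hB)\,(\partial_nu\,\partial_nz)\big(y+h(y)n(y)\big).
$$
The shape $\omega_h$ is critical when $G(h)=0$, that is, when
$$
H=\partial_nu\,\partial_nz\quad\text{on }\partial\omega_h. \tag{3.1}
$$
Since $\Psi_q(y,t,0)=0$, $\Psi_{qq}(y,0,0)=I$ and $\Psi_t(y,0,0)=H_0$, we have
$$
\|\mathcal H(h)-H_0\|_{H^{-1}}\le C\|h\|_{H^1},\qquad|\mathcal H(h)-H_0+\Delta_\Gamma h|\le C\|h\|_{C^1}(1+|\nabla^2h|). \tag{3.2}
$$

We denote by $\|\cdot\|_*$ the dual norm of $C^2(\Gamma)$, and we set $\ell=(d+1)(d+3)+3$.

**Lemma 3.1.** *For every integer $\kappa\ge4$ there is an integer $m_\kappa\ge\ell$, depending only on $\kappa$ and $d$, with the following property. Assume that*
$$
\|h\|_{W^{2,p}}\le C_1,\qquad\|h\|_{H^1}+\|G(h)\|_*\le C_1N^{-m_\kappa}. \tag{3.3}
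$$
*Then:*

*(a) $\|G(h)-(1-\Delta_\Gamma)h\|_{L^p}\le C/N$.*

*(b) If $G(h)=0$, then $h\in C^\infty(\Gamma)$ and $\|h\|_{C^\kappa}\le N^{-\ell}$.*

*Proof.* We use the interpolation inequality
$$
\|h\|_{C^{j,\alpha'}}\le C\|h\|_{L^2}^\vartheta\|h\|_{C^{j,\alpha}}^{1-\vartheta},\qquad0\le\alpha'<\alpha<1, \tag{3.4}
$$
where $\vartheta>0$ depends only on $d,j,\alpha,\alpha'$. We shall impose finitely many lower bounds on $m_\kappa$, each depending only on $\kappa$ and $d$. The first ensures, by (3.4), that $\|h\|_{C^1}\le N^{-2}$.

Choose $t=c_1/N$ so that $e^{-c/t}\le\eta^2$ in Lemma 2.3(b). By (2.4), $\|\partial_nz\|_\infty\le C\|\Theta\|_\infty$. Hence
$$
\|z\|_{H^1(A\cap\{s<t\})}\le C(1+\|\Theta\|_\infty).
$$
We apply the local boundedness and Schauder estimates [16, Chapters 6 and 8] in balls of radius comparable to $1/N$, in the interior and at the boundary. Scaling costs a factor $N^{d/2+j+\alpha}\le N^{d+j}$. So, for $j\ge1$ and $0<\alpha<1$,
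$$
\|h\|_{C^{j,\alpha}}\le C\quad\Longrightarrow\quad\|z\|_{C^{j,\alpha}(\overline A\cap\{s\le t/2\})}+\|\Theta\|_{C^{j-1,\alpha}}\le CN^{d+j}(1+\|\Theta\|_\infty). \tag{3.5}
$$
For $\Theta$, we also used that $u$ is then bounded in $C^{j,\alpha}$ near $\partial\omega_h$.

(a) Let $\phi=\Theta-H_0$. By (3.2) and (3.3), $\|\phi\|_*\le CN^{-m_\kappa}$. By (3.5), $\|\phi\|_{C^{0,1/2}}\le CN^{d+1}(1+\|\phi\|_\infty)$. Testing $\phi$ against a bump function of radius $\lambda$ and integral $1$ gives
$$
\|\phi\|_\infty\le C\lambda^{1/2}\|\phi\|_{C^{0,1/2}}+C\lambda^{-d-1}\|\phi\|_* .
$$
Take $\lambda=N^{-2d-4}$ and $m_\kappa>(2d+4)(d+1)$. Then $\|\phi\|_\infty\le CN^{-1}(1+\|\phi\|_\infty)$, so $\|\Theta-H_0\|_\infty\le C/N$. With (3.2), this proves (a).

(b) We now know that $\|\Theta\|_\infty\le C$. Set $\alpha_j=2^{-j}$, and suppose that $\|h\|_{C^{j,\alpha_j}}\le C$. This holds for $j=1$.

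We read $\mathcal H(h)=\Theta$ as a linear, uniformly elliptic equation for $h$ in nondivergence form. Its coefficients are smooth functions of $(y,h,\nabla h)$, so they are bounded in $C^{j-1,\alpha_j}$. Schauder theory and (3.5) give $\|h\|_{C^{j+1,\alpha_j}}\le CN^{d+j}$. If $m_\kappa$ is large enough, (3.4) then gives $\|h\|_{C^{j+1,\alpha_{j+1}}}\le N^{-\ell}$.

We repeat this for $j=1,\dots,\kappa-1$. Continuing the iteration without tracking constants shows that $h$ is smooth. ∎

**Proposition 3.2.** *Let $\sigma=\omega_h$ be a critical shape satisfying (3.3) for some $\kappa\ge4$. If $\omega\in\mathcal O$ and $\omega\triangle\sigma\subset\{|s_\sigma|\le N^{-d-3}\}$, then*
$$
|J(\omega)-J(\sigma)-Q(\omega|\sigma)|\le\frac CN\,Q(\omega|\sigma).
$$

*Proof.* By Lemma 3.1, $\sigma$ is a reference shape. By (3.1) and (2.4), $\partial_nz=H/\partial_nu$ is bounded in $C^2(\partial\sigma)$. Let $Z$ be the extension (2.5) of $z$. It is bounded in $C^2$ on the inner layer, including $\partial\sigma$.

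On the outer side, (3.5) bounds the third derivatives of $z$ by $CN^{d+3}$. Hence $Z$ is bounded in $C^2(\{|s_\sigma|\le N^{-d-3}\})$, and Proposition 2.5 applies. With its notation,
$$
J(\omega)-J(\sigma)=\frac{\|v\|^2}{2\eta}+\langle\partial_\nu Z,v\rangle+|\partial\omega|-|\partial\sigma|=Q-\int_AV\,LZ+O(Q/N).
$$
The function $LZ$ vanishes outside $\sigma$ and is $O(|s_\sigma|)$. Proposition 2.5(a) therefore gives $\|LZ\|_{L^2(A)}\le C\sqrt Q$ and $\|V\|_{L^2(A)}\le C\sqrt Q/N$. This completes the proof. ∎

### 3.2. Uniqueness and stability of the reconstruction

We can now state the main result.

**Theorem 3.3.** *There are integers $k\ge4$ and $m$, depending only on $d$, such that under Assumption 2.1 the following holds for some $\eta_0,\xi,C>0$. Let $0<\eta<\eta_0$, and let $g_{\rm D}\in L^2(\partial\Omega)$ satisfy*
$$
\delta=\|g_{\rm D}-g_0\|\le\sqrt\eta\,|\log\eta|^{-m}. \tag{3.6}
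$$

*(i) The functional $\mathcal L_\eta$ has exactly one minimizer $\omega^*$ in $\mathcal A_\varepsilon$. It is a critical shape, and $\omega^*=\omega_{h^*}$ with $h^*\in C^\infty(\Gamma)$. Moreover,*
$$
\|h^*\|_{C^k}\le|\log\eta|^{-1},\qquad\|h^*\|_{H^1}\le C\frac{\delta}{\sqrt\eta}+C_j|\log\eta|^{-j}\quad\text{for every }j .
$$

*(ii) For every $\omega\in\mathcal A_\varepsilon$,*
$$
\Big(1-\frac C{|\log\eta|}\Big)\mathcal Q(\omega)\le\mathcal L_\eta(\omega)-\mathcal L_\eta(\omega^*)\le\Big(1+\frac C{|\log\eta|}\Big)\mathcal Q(\omega),
$$
*where $\mathcal Q(\omega)=\frac12\|F(\omega)-F(\omega^*)\|^2+\eta\,E(\omega|\omega^*)$.*

*(iii) The obstacle $\omega^*$ is the only critical shape $\omega_h$ with $\|h\|_{C^k}\le\xi$.*

All constants, including the radius $\xi$, are independent of $\eta$ and $g_{\rm D}$. For small noise, condition (3.6) allows every rule $\eta=\delta^\beta$ with $0<\beta<2$.

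*Proof.* We take $k=m_4+1$ and $m=m_k$.

*Step 1: construction of a critical shape.* Write $f=(1-\Delta_\Gamma)h$, so that $\|f\|_{L^p}$ is an equivalent norm on $W^{2,p}(\Gamma)$. We minimize
$$
\Phi(h)=J(\omega_h)+N^{-m}\big(\|f\|_{L^p}^p-1\big)_+^2
$$
among the functions $h\in W^{2,p}(\Gamma)$ with $\|h\|_{W^{1,\infty}}\le\gamma$. A minimizer $h$ exists, because $W^{2,p}$ embeds compactly in $C^1$, the first term is nonnegative and continuous in $C^1$, and the second is convex, continuous and coercive.

By (2.13) and (3.6), $J(\omega_h)-J(\omega_0)\ge\frac12Q(\omega_h|\omega_0)-CN^{-2m}$. The inequality $\Phi(h)\le\Phi(0)$ thus gives
$$
Q(\omega_h|\omega_0)\le CN^{-2m},\qquad\|h\|_{H^1}\le CN^{-m},\qquad\|f\|_{L^p}^p\le2. \tag{3.7}
$$
By (3.4), the constraint $\|h\|_{W^{1,\infty}}\le\gamma$ is inactive. The Euler–Lagrange equation is
$$
G(h)+\mu\,(1-\Delta_\Gamma)\psi=0,\qquad\psi=|f|^{p-2}f,\qquad\mu=2pN^{-m}\big(\|f\|_{L^p}^p-1\big)_+ .
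$$
In particular $\|G(h)\|_*\le C\mu\|\psi\|_{L^1}\le CN^{-m}$, so (3.3) holds with $\kappa=k$.

We show that $\mu=0$, by an argument in the spirit of Brezis and Stampacchia [5]. Suppose that $\mu>0$, so that $\|f\|_{L^p}>1$. Since $G(h)\in L^p$, the equation gives $\psi\in W^{2,p}$, and $\int_\Gamma G(h)\psi=-\mu\|\psi\|_{H^1}^2\le0$. By Lemma 3.1(a),
$$
\|f\|_{L^p}^p=\int_\Gamma f\psi\le\int_\Gamma(f-G(h))\,\psi\le\frac CN\|f\|_{L^p}^{p-1}.
$$
This contradicts $\|f\|_{L^p}>1$.

Hence $G(h)=0$. We set $h^*=h$ and $\omega^*=\omega_{h^*}\in\mathcal A_\varepsilon$. By Lemma 3.1(b), $h^*$ is smooth and $\|h^*\|_{C^k}\le N^{-\ell}$. Since $J(\omega^*)\le J(\omega_0)$, the $H^1$ bound in (i) follows from (2.13) and (2.3).

*Step 2: competitors that are not very close to $\omega^*$.* Let $\omega\in\mathcal O$, and write $Q=Q(\omega|\omega^*)$ and $Q_0=Q(\omega|\omega_0)$.

A point $x$ of the tubular neighborhood, with projection $y+h^*(y)n(y)$ on $\partial\omega^*$, satisfies $x=y+s_{\omega^*}(x)n(y)+O(\|h^*\|_{C^1})$. It follows that $|X_{\omega^*}-X_{\omega_0}|\le CN^{-\ell}$. Also, $\|F(\omega^*)-g_0\|\le C\sqrt\eta\,N^{-m}$ by (3.7). Using (O2), (2.13) and $m\ge\ell$, we obtain
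$$
|Q-Q_0|\le CN^{-\ell}(1+\sqrt Q),\qquad|J(\omega^*)-J(\omega_0)|\le CN^{-\ell}. \tag{3.8}
$$
Assume that $Q\ge N^{2-\ell}$. Then $N^{-\ell}(1+\sqrt Q)\le2Q/N$. Inserting (3.8) in (2.13), with $j=m$, gives
$$
|J(\omega)-J(\omega^*)-Q|\le\frac CN\,Q. \tag{3.9}
$$

*Step 3: the remaining competitors.* Assume that $Q<N^{2-\ell}$. By (3.8), $Q_0\le C/N$. Hence $\|F(\omega)-g_0\|\le\eta^{1/4}$, and $\omega$ has no cavity by Proposition 2.6.

If $\omega\ne\omega^*$, Proposition 2.4 shows that $\rho=\sup_{\omega\triangle\omega^*}|s_{\omega^*}|$ satisfies $0<\rho\le C/N$. This supremum is attained at some $x\in\partial\omega$, and $|s_{\omega^*}|\ge\rho/2$ on $B(x,\rho/2)$. By (O2) and (2.2),
$$
\rho^{d+1}\le C\int_{\partial\omega}s_{\omega^*}^2\le CQ\le CN^{-(d+1)(d+3)-1}.
$$
Thus $\rho\le N^{-d-3}$, and Proposition 3.2 gives (3.9).

Multiplying (3.9) by $\eta$ proves (ii). The last display also shows that $Q>0$ when $\omega\ne\omega^*$. So $\omega^*$ is the unique minimizer, which completes the proof of (i).

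*Step 4: there is no other critical shape.* Let $\omega_h$ be critical, with $\|h\|_{C^k}\le\xi$ and $\xi$ small. Set $v=F(\omega_h)-g_0$, and let $z$ be the adjoint state of $\omega_h$.

The function $w=\eta z$ is bounded in $H^1$ and vanishes on $\partial\omega_h$. By (3.1) and (2.4), $|\partial_nw|\le C\eta$ there. So (2.6) gives $|w|+|\nabla w|\le C\eta^\theta$ on $\{s=r\}$. Green's formula in $\Omega_r$, applied to $w$ and $u_{\omega_h}-u_0$, yields
$$
|\langle F(\omega_h)-g_{\rm D},v\rangle|\le C\eta^\theta .
$$
Therefore $\|v\|^2\le C\eta^\theta+\delta\|v\|$. It follows that $\|v\|\le C\widetilde\eta$, where $\widetilde\eta=\eta^{\theta/2}$.

Propositions 2.4 and 2.5 do not involve $g_{\rm D}$. We may thus apply them with $\widetilde\eta$ in place of $\eta$, and with $\sigma=\omega_0$. Since $|\log\widetilde\eta|=\theta N/2$, we get
$$
\|h\|_{L^2}\le\frac CN\big(\|h\|_{H^1}+\widetilde\eta^{\,1/2}\big).
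$$
We combine this with the inequality $\|h\|_{H^1}\le\lambda\|h\|_{L^2}+C\lambda^{1-k}\|h\|_{H^k}$, taking for $\lambda$ a small multiple of $N$. This gives $\|h\|_{H^1}\le CN^{1-k}=CN^{-m_4}$.

So (3.3) holds with $\kappa=4$, and $\|h\|_{C^4}\le N^{-\ell}$. Proposition 3.2 then applies with $\sigma=\omega_h$ and $\omega=\omega^*$, and gives $J(\omega^*)\ge J(\omega_h)$. By (i), $\omega_h=\omega^*$. ∎

We now deduce the inequality of [7] with its optimal constant, together with two further consequences.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, after decreasing $\eta_0$ and $\xi$, the following statements hold.*

*(a) Let $\omega^*_\varphi$ be the obstacle bounded by the normal graph of $\varphi$ over $\partial\omega^*$. If $\|\varphi\|_{W^{1,\infty}}\le\xi$, then*
$$
\mathcal L_\eta(\omega^*_\varphi)\ge\mathcal L_\eta(\omega^*)+\frac\eta2\Big(1-C\|\varphi\|_{W^{1,\infty}}-\frac C{|\log\eta|}\Big)\|\varphi\|_{H^1(\partial\omega^*)}^2 .
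$$
*In particular, $\omega^*$ is strictly stable. No such inequality holds with a constant larger than $\frac\eta2(1+C/|\log\eta|)$, even in an arbitrarily small $C^\infty$ neighborhood.*

*(b) Let $\widetilde g_{\rm D}$ also satisfy (3.6). The corresponding minimizer is $\omega^*_\varphi$ for some $\varphi$ with*
$$
\|\varphi\|_{H^1(\partial\omega^*)}\le\eta^{-1/2}\|\widetilde g_{\rm D}-g_{\rm D}\| .
$$

*(c) Assume that $g_{\rm N}\ge0$. Let $\mathcal K$ be a family of nonempty obstacles with connected exterior in $\Omega$, compact for the $C^k$ convergence of boundaries. If $\eta$ is below a threshold depending also on $\mathcal K$, no element of $\mathcal K$ other than $\omega^*$ is critical.*

*Proof.* (a) The boundary of $\omega^*_\varphi$ is a normal graph over $\Gamma$, with $W^{1,\infty}$ norm at most $C(\xi+1/N)\le\gamma$. So $\omega^*_\varphi$ is admissible, and the inequality follows from Theorem 3.3(ii) and (2.3).

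For smooth $\varphi$, apply Theorem 3.3(ii) to $t\varphi$ and let $t\to0$. This gives
$$
D^2\mathcal L_\eta(\omega^*)[\varphi,\varphi]=(1+O(1/N))\big(\|u'\|^2+\eta\|\varphi\|_{H^1}^2\big).
$$
Here the shape derivative $u'$ solves $Lu'=0$, with $\partial_\nu u'=0$ on $\partial\Omega$ and $u'=-\varphi\,\partial_nu_{\omega^*}$ on $\partial\omega^*$. Thus $\|u'\|\le C\|\varphi\|_{H^{1/2}}$. Taking for $\varphi$ Laplace–Beltrami eigenfunctions of large eigenvalue proves the optimality.

(b) By Theorem 3.3(i), the second minimizer is $\omega^*_\varphi$ with $\|\varphi\|_{C^1}\le C/N$. Set $v=F(\omega^*_\varphi)-F(\omega^*)$. We apply (ii) to each minimizer, with the other as competitor, and add the two inequalities:
$$
(1-C/N)\big(\|v\|^2+\eta E(\omega^*_\varphi|\omega^*)\big)\le\langle v,\widetilde g_{\rm D}-g_{\rm D}\rangle .
$$
Hence $\eta E(\omega^*_\varphi|\omega^*)\le\frac14(1-C/N)^{-2}\|\widetilde g_{\rm D}-g_{\rm D}\|^2$, and (2.3) gives the claim.

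(c) Otherwise there are parameters $\eta_i\to0$, data satisfying (3.6), and critical shapes $\omega^i\in\mathcal K$ different from the corresponding minimizers. We may assume that $\omega^i\to\omega^\infty\in\mathcal K$ in $C^k$.

By Schauder estimates, the states $u_i$ and the functions $w_i=\eta_iz_i$ converge in $C^1$ up to the boundary of the obstacle. The relation $\partial_nu_i\,\partial_nw_i=\eta_iH$ passes to the limit, and $\partial_nu_\infty>0$ by Hopf's lemma. So $w_\infty$ has zero Cauchy data on $\partial\omega^\infty$, and it vanishes identically.

Its Neumann data on $\partial\Omega$ is $F(\omega^\infty)-g_0$, so $\omega^\infty=\omega_0$ by identifiability. For large $i$, this contradicts Theorem 3.3(iii). ∎

**Remark 3.5.** The flux condition cannot simply be dropped. Suppose that $\partial_nu_0$ takes both signs along an arc of $\Gamma$ on which $H_0\ne0$. On any $C^2$-close obstacle, $\partial_nu$ then vanishes at a point where $H\ne0$. By (3.1), no such obstacle is critical, so Theorem 3.3(i) fails.

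**Remark 3.6.** The class $\mathcal A_\varepsilon$ cannot be replaced by the class of all Lipschitz obstacles. Indeed, $H>0$ somewhere on $\partial\omega^*$, so (3.1) gives $u(x)z(x)>0$ at a nearby exterior point $x$. Add the ball $B(x,t)$ to $\omega^*$. By the classical small-hole expansion (see [17]), the misfit decreases by an amount of order $t^{d-2}$, or $1/|\log t|$ if $d=2$. The perimeter increases only by $O(t^{d-1})$. The counterexamples in [10] rest on the same mechanism.
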